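# Bounded Integer Programming: Optimization Takes One Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract** Orlin, Punnen, and Schulz proved that an integer program with known bounds on its variables can be solved in oracle-polynomial time, given an oracle that reports the optimal value for any integral objective vector. Their algorithm calls the oracle $n+1$ times, where $n$ is the number of variables. We give a simpler proof, which uses one call and rests on division with remainder. The same call suffices for explicitly given integer linear programs in nonnegative variables without upper bounds, provided that the optimum is finite.

## 1 Introduction

How much does the optimal value of a problem reveal about its optimal solutions? Crescenzi and Silvestri [1] compared the two tasks of evaluation and optimization in a general complexity-theoretic setting. Schulz [8] treated them for 0/1-integer programs, where they are polynomial-time equivalent. Orlin, Punnen, and Schulz [5, Theorem 1] established the equivalence for general integer programs, even if the feasible set is known only through variable bounds and an evaluation oracle. In this note, we prove their theorem, under the same hypotheses, by a shorter argument.

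The proof in [5] obtains each component of an optimal solution as the difference of two optimal values. For this to work, one solution must be optimal for $n+1$ objective vectors at once, and most of that proof is spent on securing this property. Kolman, Koreček, and Tiwary [3, Sect. 4.2] recently used differences of $n+1$ optimal values in a similar way, in their work on virtual extended formulations. We take no differences. We choose a single objective vector whose optimal value has an optimal solution as its last $n$ digits.

The ingredients are not new. Breaking ties lexicographically with powers of a large number is standard, and it is also the first step in [5]. Storing a solution in the digits of an optimal value is familiar from the completeness proofs of Papadimitriou [6] and Krentel [4]. Hauenstein and Sottile [2, Theorem 4 and Remark 5] identified a vertex of a Newton polytope from its value under one linear function that is injective on a known finite set of candidates. Our contribution is the observation that reading digits makes the larger part of the proof in [5] unnecessary. We know of no earlier account that proves the theorem in this way, although so short an argument may be folklore.[^1]

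Section 2 contains the proof and compares it with the original one. In Sect. 3 we deduce the version for explicitly given programs without upper bounds.

[^1]: We have not examined the proof for 0/1-programs in [8], and we claim no priority for that special case.

## 2 From Evaluation to Optimization

We work in the model of [5]. An instance consists of a vector $u \in \mathbb{Z}^n_+$, an objective vector $c \in \mathbb{Z}^n$, and a nonempty[^2] set
$$X \subseteq \{x \in \mathbb{Z}^n : 0 \le x \le u\}.$$
The vectors $u$ and $c$ are given in binary. The set $X$ is accessible only through an *evaluation oracle*, which answers a query $d \in \mathbb{Z}^n$ with the number $\min\{dx : x \in X\}$. The *optimization problem* asks for a point of $X$ that minimizes $cx$.

[^2]: As in [5], this is no restriction. If $X$ is empty, the one call made below reports infeasibility.

**Theorem 1.** *For integer programs given by variable bounds and an evaluation oracle, the optimization problem can be solved in oracle-polynomial time, with a single call of the oracle.*

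*Proof.* The idea is to append the components of $x$ to the number $cx$ as $n$ further digits. Let $U := 1+\max\{1,u_1,\dots,u_n\}$, and define
$$d_j := U^n c_j + U^{n-j}, \quad \text{for } j = 1,\dots,n.$$
For every $x \in X$,
$$dx = U^n\,(cx) + \sum_{j=1}^n x_j U^{n-j}.$$
Since $0 \le x_j < U$, the last sum is the integer with base-$U$ digits $x_1,\dots,x_n$, and so it lies between $0$ and $U^n-1$. Hence, *dividing $dx$ by $U^n$ gives the quotient $cx$ and a remainder whose $n$ digits are the components of $x$.*[^3]

Call the oracle on $d$. Its answer is $v = dx^*$ for some $x^* \in X$ that minimizes $dx$. We read off $x^*$ from the digits of $v \bmod U^n$ and output it. This solution is optimal for $c$ because, for all $x \in X$,
$$cx^* = \lfloor dx^*/U^n \rfloor \le \lfloor dx/U^n \rfloor = cx.$$
Forming $d$ and decoding $v$ take $O(n)$ arithmetic operations on integers of $O(n \log U + \log(1+\|c\|_\infty))$ bits, so the running time is polynomial. □

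[^3]: Quotients are rounded down and remainders are nonnegative, so the sign of $cx$ does not matter. Leading zeros count as digits.

For example, let $X = \{(0,3),(2,2),(3,0)\}$, $u = (3,3)$, and $c = (-2,-1)$. Then $U = 4$ and $d = (-28,-15)$. The oracle returns $-86 = 16\cdot(-6) + 10$. Thus the optimal value is $-6$, and $10 = 2\cdot 4+2$ gives the optimal solution $(2,2)$.

We now compare the two proofs. Orlin et al. use the vector $c'$ with $c'_j = U^{2n+1}c_j + U^{2(n-j)+1}$, and they verify three statements:

1. Every solution that is optimal for $c'$ is optimal for $c$.
2. Under $c'$, the lexicographically smallest optimal solution for $c$ is cheaper, by at least $U$, than every other optimal solution for $c$.
3. This solution stays optimal when any unit vector is added to $c'$. Here one distinguishes whether or not a competing solution is optimal for $c$, and the second case needs a further estimate.

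Only the first statement has a counterpart in our proof, namely the last displayed line. With one query there is no need to single out an optimal solution in advance, to bound a gap, or to distinguish cases. The conclusion is also stronger: the number of calls drops from $n+1$ to one, and the factor multiplying $c$ drops from $U^{2n+1}$ to $U^n$.

## 3 Evaluation and Programs without Upper Bounds

Orlin et al. pass from explicitly given programs to bounded ones by a standard estimate on the size of solutions. For completeness, we carry out this step as well. It plays no role in Theorem 1.

The estimate is the following [7, Theorem 17.1]. Let $B$ be an integral matrix with $n$ columns, let $h$ be an integral vector, and let $\Delta$ be the largest absolute value of a subdeterminant of $[B\;h]$. Then the convex hull of $\{x \in \mathbb{Z}^n : Bx \le h\}$ equals $\operatorname{conv}(V) + \operatorname{cone}(W)$, where $V$ and $W$ are finite sets of integral vectors whose components are at most $(n+1)\Delta$ in absolute value.

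**Corollary 2.** *Let $A \in \mathbb{Z}^{m\times n}$, $b \in \mathbb{Z}^m$, and $c \in \mathbb{Z}^n$ be given, let $X := \{x \in \mathbb{Z}^n_+ : Ax \ge b\}$, and assume that $\min\{cx : x \in X\}$ is finite. Then an optimal solution can be found in oracle-polynomial time with one call of an evaluation oracle for $X$.*

*Proof.* Let $M$ be the maximum of $1$ and the absolute values of the entries of $A$ and $b$. The system $-Ax \le -b$, $-x \le 0$ has $\Delta \le (n+1)!\,M^{n+1}$. Set $u_j := (n+2)!\,M^{n+1}$ for all $j$, and let $X' := \{x \in X : x \le u\}$. The vector $u$ has polynomial encoding length, and the estimate gives $V \subseteq X'$.

A linear function that is bounded below on $X$ is nonnegative on $W$, so it attains its minimum over $X$ at a point of $V$. It therefore has the same minimum over $X$ and over $X'$. This applies to $c$ by assumption. It also applies to the vector $d$ from the proof of Theorem 1, because $dx \ge U^n cx$ for all $x \ge 0$.

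Now run the algorithm of Theorem 1 on $X'$. The oracle for $X$ answers its only query correctly, and the output minimizes $cx$ over $X'$, hence over $X$. □

In particular, a polynomial-time algorithm for the optimal value of such programs yields a polynomial-time algorithm for an optimal solution, and the constraints need not be changed.
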